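# A Short Proof of the Error Bound for the Label Distribution Learning Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Geng (2021) bounded the error probability of norm-bounded linear predictors on bounded inputs, assuming that the label distribution of an instance is the conditional law of its label. We give a short proof of their bound, citing only McDiarmid's inequality. First, one triangle inequality compares the classification error with both training losses. Second, both losses are Lipschitz functions of sums over labels, so scalar contraction can replace vector contraction. The proof lowers the constant $2\sqrt2$ to $2$ and needs no margin assumption. At confidence $1-\delta$, the bound contains $\log(2/\delta)$, as the original argument requires. With the original constant, we also reduce this to $\log(1/\delta)$ for $\delta\le 3/4$.

## 1. Introduction

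In Label Distribution Learning (LDL) (Geng, 2016), a training instance comes with a probability vector that says how well each label describes it. A fitted model becomes a classifier by returning its highest-scoring label. Wang and Geng (2021) designed the Label Distribution Learning Machine for this use. Their analysis culminates in their Theorem 6, which bounds the error probability by the smaller of two quantities. One is based on the most probable label and the other on the second most probable label.

Their proof passes through several comparison lemmas, two complexity estimates, and the vector contraction inequality of Maurer (2016). The constant $\sqrt2$ in that inequality rests on the sharp Khintchine inequality (Szarek, 1976). We show that neither inequality is needed. In the setting of Section 3, our contributions are as follows.

- We derive both halves of the bound from one pointwise inequality and one uniform estimate, and we prove the contraction and symmetrization steps in full.
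- We obtain a stronger statement (Theorem 1), with constant $2$, a second empirical loss no larger than the original one, and no assumption on gaps between label probabilities.
- We show separately (Theorem 2) that, with the original constant, the union bound costs nothing when $\delta\le3/4$.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 states the results. Section A contains the entire proof of the main bound, and Section B proves the refinement.

## 2. Related Work

Bounding excess error by the absolute error of estimated class probabilities is the classical plug-in argument (Devroye et al., 1996, Chapter 2). Wang and Geng (2019) developed it for LDL. Our Lemma 1 is a direct form of this argument, applied to the losses of Wang and Geng (2021). Their paper is the closest earlier work, and we know of no other proof of its bound.

The probabilistic tools are also classical. Symmetrization followed by bounded differences, and the splitting of a Rademacher average over a sum, appear in Bartlett and Mendelson (2002). Maurer (2016, Section 4.1) records the splitting for product classes. Scalar contraction is due to Ledoux and Talagrand (1991), and the proof given below is that of Meir and Zhang (2003). What we add is the observation that these tools suffice here.

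Avoiding vector contraction also repairs a step. Maurer's inequality requires a Lipschitz constant for the Euclidean norm, and for the $\ell_1$ distance on $\mathbb R^m$ this constant is $\sqrt m$. Wang and Geng use the constant $1$, which is valid for the $\ell_1$ norm. A direct application therefore gives $m^{3/2}$ where their theorem has $m$. Treating the labels one at a time gives the stated linear dependence. The $\ell_\infty$ contraction inequality of Foster and Rakhlin (2019) is another possible tool, but it relies on covering numbers and introduces logarithmic factors.

## 3. Preliminaries

### 3.1. Notation

Let $(x,y)$ be a random pair with $x\in\mathcal X\subseteq\mathbb R^q$ and $y\in\{1,\dots,m\}$, where $m\ge2$. Fix $r,\Lambda>0$ and assume that $\|x\|_2\le r$ on $\mathcal X$. The label distribution $d_x$ has entries $d_x^j=P(y=j\mid x)$. The sample consists of independent copies $x_1,\dots,x_n$ of $x$, together with their label distributions. The hypothesis space is

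$$
\mathcal F=\{x\mapsto(w_1\cdot x,\dots,w_m\cdot x):\ \|w_j\|_2\le\Lambda\text{ for all }j\}.
$$

For $f\in\mathcal F$, put

$$
y_x=\arg\max_j d_x^j,\qquad y'_x=\arg\max_{j\ne y_x}d_x^j,\qquad \hat y_x=\arg\max_j f_j(x),
$$

with ties broken by any fixed measurable rule. Let $L_1^*=P(y_x\ne y)$ and $L_2^*=P(y'_x\ne y)$.

Write $e_j$ for the $j$-th standard basis vector. The two distances used in training are

$$
u_f(x)=\|f(x)-e_{y_x}\|_1,\qquad v_f(x)=\sum_{j\ne y_x}|f_j(x)-d_x^j|.
$$

For $0<\rho<1$, the margin loss $\Phi_\rho(s)=\min\{1,\max\{0,(s-\rho)/(1-\rho)\}\}$ is $1/(1-\rho)$-Lipschitz and equals $1$ for $s\ge1$. For $\beta\ge0$, let $\ell_\beta(s)=\max\{0,s-\beta\}$. The empirical losses are

$$
\hat R_\rho(f)=\frac1n\sum_{i=1}^n\Phi_\rho(u_f(x_i)),\qquad
\hat Q_\beta(f)=\frac1n\sum_{i=1}^n\min\{1,\ \ell_\beta(v_f(x_i))+\beta\}.
$$

### 3.2. The Bound of Wang and Geng

Let $\beta_x$ be the gap between the second and third largest entries of $d_x$. Theorem 6 of Wang and Geng (2021) assumes that $0\le\beta\le\beta_x$ for all $x$. Its conclusion is that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

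$$
P(\hat y_x\ne y)\le\min\left\{L_1^*+\hat R_\rho(f)+\frac{2\sqrt2\,m\Lambda r}{(1-\rho)\sqrt n},\ \ L_2^*+\hat Q_\beta(f)+\frac{2\sqrt2\,m\Lambda r}{\sqrt n}\right\}+\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}
$$

We have written (1) as it results from their Lemmas 3 and 5 by a union bound. The display in our copy of their supplementary material needs two clarifications.

*The confidence term belongs to both halves.* That display attaches it, with $\log(1/\delta)$, to the second half only, and this literal reading is false. Take $x$ uniform on $\{-1,1\}$, $d_x=(1,0)$, $f(x)=(x,0)$, $\Lambda=r=1$ and $\rho=1/2$. The error is $1/2$ and $L_1^*=0$. With probability $2^{-n}$, all $x_i$ equal $1$, and the first half is then $8\sqrt2/\sqrt n$. This is a counterexample when $n>512$ and $\delta<2^{-n}$.

*The second loss includes the additive $\beta$*, as it does in their Lemma 5. To see that it must, take $\mathcal X=\{1\}$, $d_1=(0.6,0.4,0)$, $\beta=0.4$ and $f(1)=(0,0.2,0.3)$. The error is $1$, whereas $L_2^*+\ell_\beta(v_f(1))=0.7$ and the other terms vanish as $n\to\infty$.

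## 4. Theoretical Results

Both theorems are stated in the setting of Section 3.1. Define

$$
\hat Q(f)=\frac1n\sum_{i=1}^n\min\{1/2,\ v_f(x_i)\}.
$$

**Theorem 1.** *Let $\rho,\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
P(\hat y_x\ne y)\le\min\left\{L_1^*+\hat R_\rho(f)+\frac{2m\Lambda r}{(1-\rho)\sqrt n},\ \ L_2^*+\hat Q(f)+\frac{2m\Lambda r}{\sqrt n}\right\}+\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

*Either half, taken alone, holds with $\log(1/\delta)$ in place of $\log(2/\delta)$.*

Since $\ell_\beta(s)+\beta\ge s$, we have $\hat Q\le\hat Q_\beta$. Hence Theorem 1 implies (1) for all $\beta\ge0$ at once, whether or not $\beta\le\beta_x$.

The next result is not needed for (1). It concerns the joint bound with the smaller logarithm.

**Theorem 2.** *Let $\rho,\delta\in(0,1)$, and suppose that $\delta\le3/4$ or $m\Lambda r\ge1/2$. With probability at least $1-\delta$, inequality (1) holds for all $f\in\mathcal F$ and $\beta\ge0$ with $\log(1/\delta)$ in place of $\log(2/\delta)$.*

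We do not claim this refinement when both $\delta>3/4$ and $m\Lambda r<1/2$. Theorem 1 has no such restriction.

## A. Proof of Theorem 1

The only result we use without proof is the following.

**Bounded differences** (McDiarmid, 1989). *Let $Z$ be a measurable function of $n$ independent random variables. If changing any one of them changes $Z$ by at most $b/n$, then $Z\le\mathbb EZ+b\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

We begin by comparing the error with the two losses.

**Lemma 1.** *For every $f\in\mathcal F$,*

$$
P(\hat y_x\ne y)-L_1^*\le\mathbb E\,\Phi_\rho(u_f(x)),\qquad
P(\hat y_x\ne y)-L_2^*\le\mathbb E\min\{1/2,v_f(x)\}.
$$

**Proof of Lemma 1.** Write $k=\hat y_x$. Conditioning on $x$ shows that the left-hand sides are $\mathbb E[d_x^{y_x}-d_x^k]$ and $\mathbb E[d_x^{y'_x}-d_x^k]$, so we may argue for fixed $x$. For any label $a$ and any $t\in\mathbb R^m$, the inequality $f_k(x)\ge f_a(x)$ gives

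$$
t_a-t_k\le|t_a-f_a(x)|+|f_k(x)-t_k|.\tag{2}
$$

If $k=y_x$, then $d_x^{y_x}-d_x^k=0$. Otherwise, (2) with $a=y_x$ and $t=e_{y_x}$ gives $u_f(x)\ge1$, so $\Phi_\rho(u_f(x))=1\ge d_x^{y_x}-d_x^k$.

If $k\in\{y_x,y'_x\}$, then $d_x^{y'_x}-d_x^k\le0$. Otherwise, (2) with $a=y'_x$ and $t=d_x$ bounds this difference by $v_f(x)$. It is also at most $d_x^{y'_x}\le1/2$. $\square$

From now on, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of all other variables.

**Lemma 2** (scalar contraction). *If $A\subset\mathbb R^n$ is nonempty and bounded, and $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ are $\kappa$-Lipschitz, then*

$$
\mathbb E\sup_{a\in A}\sum_i\sigma_i\phi_i(a_i)\le\kappa\,\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i.
$$

**Proof of Lemma 2.** For any bounded $H:A\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E_{\sigma_i}\sup_a\,[H(a)+\sigma_i\phi_i(a_i)]
&=\sup_{a,a'}\,[H(a)+H(a')+\phi_i(a_i)-\phi_i(a'_i)]\\
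&\le\sup_{a,a'}\,[H(a)+H(a')+\kappa|a_i-a'_i|]\\
&=2\,\mathbb E_{\sigma_i}\sup_a\,[H(a)+\kappa\sigma_ia_i].
\end{aligned}
$$

In the last step, symmetry in $a$ and $a'$ removes the absolute value. Apply this for $i=1,\dots,n$ in turn, conditioning on the other signs and taking $H$ to be the sum of the other terms. $\square$

One estimate now covers both losses.

**Lemma 3.** *Let $\phi:\mathbb R\to\mathbb R$ be $\kappa$-Lipschitz, and let $c_j:\mathcal X\to\{0,1\}$ and $t_j:\mathcal X\to\mathbb R$ be fixed measurable functions. Suppose that the functions*

$$
g_f(x)=\phi\Big(\sum_{j=1}^m c_j(x)\,|f_j(x)-t_j(x)|\Big),\qquad f\in\mathcal F,
$$

*take values in a common interval of length $b$. Then, with probability at least $1-\delta$,*

$$
Z:=\sup_{f\in\mathcal F}\Big[\mathbb Eg_f(x)-\frac1n\sum_ig_f(x_i)\Big]\le\frac{2\kappa m\Lambda r}{\sqrt n}+b\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

**Proof of Lemma 3.** By continuity in the weights, the suprema may be taken over a countable dense set, so they are measurable. Changing one $x_i$ changes $Z$ by at most $b/n$. By bounded differences, it suffices to show that $\mathbb EZ\le2\kappa m\Lambda r/\sqrt n$.

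Let $x'_1,\dots,x'_n$ be an independent copy of the sample. Jensen's inequality and the exchangeability of each pair $(x_i,x'_i)$ give

$$
n\,\mathbb EZ\le\mathbb E\sup_f\sum_i\sigma_i\big(g_f(x'_i)-g_f(x_i)\big)\le2\,\mathbb E\sup_f\sum_i\sigma_ig_f(x_i).
$$

Now fix the sample. Each map $h_{ij}(s)=c_j(x_i)|s-t_j(x_i)|$ is $1$-Lipschitz. We remove $\phi$ by Lemma 2, split the supremum over the labels, and remove the $h_{ij}$ by Lemma 2 again:

$$
\begin{aligned}
\mathbb E_\sigma\sup_f\sum_i\sigma_ig_f(x_i)
&\le\kappa\,\mathbb E_\sigma\sup_{w_1,\dots,w_m}\sum_j\sum_i\sigma_ih_{ij}(w_j\cdot x_i)\\
&=\kappa\sum_j\mathbb E_\sigma\sup_{\|w\|_2\le\Lambda}\sum_i\sigma_ih_{ij}(w\cdot x_i)\\
&\le\kappa m\,\mathbb E_\sigma\sup_{\|w\|_2\le\Lambda}w\cdot\sum_i\sigma_ix_i\\
&=\kappa m\Lambda\,\mathbb E_\sigma\Big\|\sum_i\sigma_ix_i\Big\|_2\ \le\ \kappa m\Lambda r\sqrt n.
\end{aligned}
$$

The last inequality follows from $\mathbb E_\sigma\|\sum_i\sigma_ix_i\|_2^2=\sum_i\|x_i\|_2^2\le nr^2$. $\square$

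**Proof of Theorem 1.** Bound the two expectations in Lemma 1 by Lemma 3, with $b=1$ and the following choices.

| Loss | $\phi(s)$ | $\kappa$ | $c_j(x)$ | $t(x)$ |
|---|---|---|---|---|
| First | $\Phi_\rho(s)$ | $1/(1-\rho)$ | $1$ | $e_{y_x}$ |
| Second | $\min\{1/2,s\}$ | $1$ | $\mathbb I[j\ne y_x]$ | $d_x$ |

This proves each half with $\log(1/\delta)$. Using $\delta/2$ for each half and taking a union bound proves the joint statement. $\square$

**Remark.** The proof of Lemma 1 also shows that $P(\hat y_x\ne y_x)\le\mathbb E\,\Phi_\rho(u_f(x))$. The first row of the table therefore gives the first bound of Theorem 3 of Wang and Geng (2021) as well, with complexity term $2m\Lambda r/((1-\rho)\sqrt n)$.

## B. Proof of Theorem 2

We repeat the last step of Section A with smaller values of $b$.

**Proof of Theorem 2.** Put $\varepsilon=\sqrt{\log(1/\delta)/(2n)}$ and $\varepsilon'=\sqrt{\log(2/\delta)/(2n)}$. Since $\sqrt{(\log2)/2}<0.6$, we have $\varepsilon'\le\varepsilon+0.6/\sqrt n$. Apply Lemma 3 to each loss with failure probability $\delta/2$. Because $2\sqrt2-2>0.8$ and $\hat Q\le\hat Q_\beta$, it is enough to check for each loss that

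$$
b\,\varepsilon'\le\varepsilon+\frac{0.8\,\kappa m\Lambda r}{\sqrt n}.\tag{3}
$$

For the first loss, $u_f(x)\ge1-f_{y_x}(x)\ge1-\Lambda r$. Hence $\Phi_\rho(u_f(x))\ge1-\kappa\Lambda r$, and we may take $b=\min\{1,\kappa\Lambda r\}$. Then $b\varepsilon'\le\varepsilon+0.6\,\kappa\Lambda r/\sqrt n$, which gives (3).

For the second loss, $\kappa=1$ and we may take $b=1/2$. If $\delta\le3/4$, then $2/\delta\le\delta^{-4}$, so $\varepsilon'/2\le\varepsilon$. If $m\Lambda r\ge1/2$, then $\varepsilon'/2\le\varepsilon+0.3/\sqrt n\le\varepsilon+0.8\,m\Lambda r/\sqrt n$. Thus (3) holds in both cases. $\square$
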